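\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf The Number of Roots of the Conditional Score}
\centerline{\large\bf in Functional Regression with Measurement Error}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
The conditional score corrects for Gaussian measurement error without a model for the true covariate, but its equations can have several roots. We ask how many there are when the covariate is a curve truncated to $p$ basis coefficients. For a Gaussian response there are $p+1$. For a binary response, and curves that are smoother than the error, we show that there are at least $(c\log n)^{(p-1)/2}$. The number of roots therefore diverges even for $p=2$, and is superexponential in $p$ when $p$ grows. For Gaussian curves and $p\ge\log n$ we prove the matching upper bound $(C\log n)^{p/2}$. The roots that we construct are inconsistent, attract the Newton--Raphson iteration, and have a much larger conditional likelihood than any consistent root.
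\end{quotation}

\section{Introduction}

The conditional score of Stefanski \& Carroll (1987) is a standard tool for generalized linear models with error-prone covariates. Jadhav \& Ma (2018) carried it over to covariates and errors that are curves. They expand both in the eigenbasis of the error covariance, keep $p=p_n\to\infty$ coefficients, and study the existence of a root near the true slope. They remark that the equations have other roots as well, and start Newton--Raphson at the naive estimate in order to avoid them. The multiplicity was already observed by Stefanski \& Carroll (1987). Hanfelt \& Liang (1997), Small, Wang \& Yang (2000) and Chen (2009) discuss how to choose among the roots, and Huang (2014) analyzes related failures of the corrected score. These works treat a fixed, small number of covariates. We know of no result on how the number of roots depends on $n$ or $p$.

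Roots have been counted in other problems. The number of false local maxima of the Cauchy location likelihood has a Poisson limit (Reeds, 1985). Maillard, Ben Arous \& Biroli (2020) and Asgari, Montanari \& Saeed (2025) use the Kac--Rice formula to study the expected number of critical points of an empirical risk when $n/p$ converges to a constant. For large $n/p$ one usually expects the sample equations to resemble the population equations on bounded sets (Mei, Bai \& Montanari, 2018). The logistic conditional score has $n/p\to\infty$, is not a gradient, and has an unbounded parameter space.

We determine the typical number $N_n$ of its roots up to a factor $e^{O(p)}$. For Gaussian curves that are smoother than the error, with $p/\log n\to\infty$ and $p^4/n\to0$,
\[
\log N_n=\frac p2\log\log n+O_p(p).
\]
The lower bound needs no distribution for the curves and also holds for fixed $p\ge2$. The roots behind it are produced by the most extreme errors, and no amount of data removes them. Their number is comparable to the expected number $\{(4\pi+o(1))\log(n/p)\}^{(p-1)/2}$ of facets of a Gaussian polytope (B\"or\"oczky, Lugosi \& Reitzner, 2018).

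The lower bound uses the idea of quiet planting (Achlioptas \& Coja-Oghlan, 2008; Krzakala \& Zdeborov\'a, 2009), with a hidden-direction second moment of the kind used by Diakonikolas, Kane \& Stewart (2017). The upper bound is of Kac--Rice type. As in Maillard et al.\ (2020), it conditions on one-dimensional projections of the data.

\section{Methods}

We observe $Y_i$ and $W_i(\cdot)=X_i(\cdot)+U_i(\cdot)$ for $i=1,\dots,n$. The $U_i$ are independent centered Gaussian processes in $L^2[0,1]$, independent of the curves $X_i$ and of the responses. Their covariance operator $K$ is known, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and a complete system of eigenfunctions $\rho_k$. Let $\W_i=(\int W_i\rho_k)_{k\le p}$, $\Omega=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and
\[
\|x\|_K^2=\sum_{k\ge1}\lambda_k^{-1}\Big(\int x\rho_k\Big)^2 .
\]
A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\phi$ the standard normal density. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ may change between occurrences and do not depend on $n$ or $p$.

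\subsection{Binary Response}

Let $F(t)=1/(1+e^{-t})$ and $\dot F=F(1-F)$. In the model $P(Y_i=1\mid X_i)=F(\tilde\beta_0+\int\tilde\beta X_i)$, the estimating equations of Jadhav \& Ma (2018) are
\begin{equation}\label{score}
\sum_{i=1}^n\Big[Y_i-F\{\beta_0+\W_i'\beta+(Y_i-\tfrac12)\beta'\Omega\beta\}\Big]
\begin{bmatrix}1\\ \W_i+(Y_i-1)\Omega\beta\end{bmatrix}=\mathbf 0 .
\end{equation}
Let $N_n$ be the number of roots $(\beta_0,\beta)\in\R^{p+1}$. Put $\epsilon_i=2Y_i-1$, $\xi_i=-\epsilon_i\Omega^{-1/2}\W_i$, $\alpha=\beta_0$ and $\gamma=\Omega^{1/2}\beta$. Adding $\Omega\beta/2$ times the first equation to the others turns \eqref{score} into
\begin{equation}\label{sym}
\sum_i\epsilon_ir_i=0,\qquad \sum_ir_i(\xi_i-\gamma/2)=\mathbf 0,
\end{equation}
where
\[
r_i=F(v_i),\qquad v_i=\gamma'\xi_i-|\gamma|^2/2-\epsilon_i\alpha .
\]
The conditional log-likelihood is $\ell_c=-\sum_i\log(1+e^{v_i})$. We call $\{i:\epsilon_i=1\}$ and $\{i:\epsilon_i=-1\}$ the two classes. The following facts are immediate from \eqref{sym}.
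\begin{itemize}
\item[(F1)] Replacing every $\xi_i$ by $\xi_i+\epsilon_id$, for a vector $d$, shifts the $\alpha$ of each root and leaves its $\gamma$ and $v_i$ unchanged.
\item[(F2)] At a root, $\sum_ir_iv_i=0$, so $\max_ir_i\ge1/2$.
\item[(F3)] At a root, $\gamma/2$ is a weighted average of the $\xi_i$. If $|v_i+\epsilon_i\alpha|\le B$ for all $i$, the first equation gives $|\alpha|\le B+\log(2n)$.
\end{itemize}

A sample with one case and one control already shows the source of the trouble. It has the root $\beta=\Omega^{-1}(\W_{\rm control}-\W_{\rm case})$, which points the wrong way. In a large sample, small groups of extreme observations play the part of this pair, and they do so in many directions.

We use the following assumptions, in which $m$ is an arbitrary constant.

\begin{assumption}\label{rate}
$p\ge2$ and $p^4/n\to0$.
\end{assumption}

\begin{assumption}\label{fixed}
The curves and responses are held fixed, each class has at least $n/m$ members, and one of the following holds:
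\begin{itemize}
\item[(a)] $\max_i\|X_i\|_K\le m$;
\item[(b)] $n^{-1}\sum_i\exp(\|X_i\|_K^2/m^2)\le2$ and $p/\log n\to\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{gauss}
The pairs $(X_i,Y_i)$ are independent and identically distributed and follow the logistic model. The curve $X_i$ is Gaussian with covariance operator $\Gamma\preceq mK$, and $p\ge\log n$.
\end{assumption}

The growth condition in Assumption \ref{rate} is that of Jadhav \& Ma (2018). Assumption \ref{fixed} says that the curves are smoother than the error. Since $m$ is arbitrary, the error may be as small as we like relative to the curves.

\begin{theorem}\label{lower}
Let Assumptions \ref{rate} and \ref{fixed} hold. For every $\varepsilon>0$ there are $c,C>0$, depending only on $m$ and $\varepsilon$, such that the following holds for large $n$ with probability at least $1-\varepsilon$. Equation \eqref{score} has at least
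\[
(c\log n)^{(p-1)/2}
\]
roots that satisfy
\begin{equation}\label{where}
\left|\frac{\beta'\Omega\beta}{\log(n/p)}-8\right|\le\varepsilon
\qquad\text{and}\qquad \ell_c\ge-Cp .
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^p$, and let $\eta=\varepsilon/6$. Proposition \ref{directions} gives a set $\mathcal U$ with $\sigma(\mathcal U)\to1$, and numbers $b(u)$ with $b(u)^2\sim8\log(n/p)$ uniformly in $u\in\mathcal U$. Let $\mathcal G$ be the random set of $u\in\mathcal U$ for which some root satisfies $|\gamma-b(u)u|\le1$ and $\ell_c\ge-Cp$. Such a root satisfies \eqref{where} for large $n$.

Proposition \ref{planted} gives laws $P_u$ for the data with $P_u(u\in\mathcal G)\ge1-\eta$. By Proposition \ref{second}, their densities $L_u$ with respect to the true law satisfy $EL_u^2\le e^{Cp}$, and $\int_{\mathcal U}L_u\,d\sigma\to1$ in probability. Since $E\int_{\mathcal U\setminus\mathcal G}L_u\,d\sigma\le\eta$, Markov's inequality shows that, with probability at least $1-5\eta-o(1)$,
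\[
\int_{\mathcal G}L_u\,d\sigma\ge\frac12\qquad\text{and}\qquad\int_{\mathcal U}L_u^2\,d\sigma\le e^{Cp}/\eta .
\]
The Cauchy--Schwarz inequality then gives $\sigma(\mathcal G)\ge\eta e^{-Cp}/4$.

One root can account only for directions $u$ within distance $2/b(u)$ of $\gamma/|\gamma|$. These form a set of measure at most $(C/\log n)^{(p-1)/2}$. Dividing the two bounds, and using $p\le2(p-1)$, proves the theorem.
\end{proof}

These roots are inconsistent, because $|\beta|^2\ge\beta'\Omega\beta/\lambda_1\to\infty$. They are almost surely nondegenerate by Proposition \ref{regular}, so each attracts the Newton--Raphson iteration from some neighborhood.

The conditional likelihood prefers them to any consistent root. Indeed, with probability tending to one, $\sum_i(\gamma'\xi_i)^2\le Cn|\gamma|^2$ for all $\gamma$. If $(\alpha,\gamma)$ is bounded, then half of the $v_i$ are bounded, and so $\ell_c\le-cn$.

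\begin{theorem}\label{upper}
Let Assumptions \ref{rate} and \ref{gauss} hold. There is a constant $C$ such that, with probability tending to one,
\[
N_n\le(C\log n)^{p/2},
\]
and at most $C^p$ roots have $\beta'\Omega\beta>C\log n$.
\end{theorem}

\begin{proof}
Appendix B perturbs the data, changing their law by $o(1)$ in total variation. It labels each root with $\beta\ne\mathbf 0$ of the perturbed equations by a number $h\ge c(\beta'\Omega\beta)^{1/2}-1$. There is at most one root with $\beta=\mathbf 0$. By Propositions \ref{area} and \ref{moment}, on an event of probability tending to one, the expected number of labeled roots is at most $(C\log n)^{p/2}$. On the same event, the expected number with $h\ge8\sqrt{\log n}$ is at most $C^p$. Both claims follow from Markov's inequality after enlarging $C$.
\end{proof}

\begin{corollary}\label{cor}
Let $(X_i,Y_i)$ be independent copies of a pair following the logistic model, with $X_i$ Gaussian and $\|X_i\|_K<\infty$ almost surely. If $p/\log n\to\infty$ and $p^4/n\to0$, then
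\[
\log N_n=\frac p2\log\log n+O_p(p).
\]
\end{corollary}

\begin{proof}
By Fernique's theorem, $E\exp(\|X_1\|_K^2/m^2)<2$ for large $m$. The strong law then gives Assumption \ref{fixed}(b) almost surely for large $n$, so Theorem \ref{lower} applies conditionally on the curves and responses. Also $\Gamma\preceq(E\|X_1\|_K^2)K$, so Theorem \ref{upper} applies.
\end{proof}

\subsection{Gaussian Response}

For comparison we record the count for a normal response. It follows from the classical theory of orthogonal regression (Golub \& Van Loan, 1980). Here $\Omega$ is divided by the residual variance, and this ratio is taken as known. With $e_i=Y_i-\beta_0-\W_i'\beta$, the conditional score equations for $(\beta_0,\beta)$ reduce to
\[
\sum_ie_i=0,\qquad\sum_ie_i\Big(\W_i+\frac{e_i\,\Omega\beta}{1+\beta'\Omega\beta}\Big)=\mathbf 0 .
\]
These are the stationarity conditions for $\sum_ie_i^2/(1+\beta'\Omega\beta)$. After $\beta_0$ is eliminated, this is the Rayleigh quotient, at $(1,-\Omega^{1/2}\beta)$, of the centered Gram matrix of the vectors $(Y_i,\Omega^{-1/2}\W_i)$. If $n\ge p+2$, that matrix almost surely has simple eigenvalues, and its eigenvectors have nonzero first coordinates. There are therefore exactly $p+1$ roots.

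\section{An Example}

Take Brownian bridge errors and $p=2[n^{1/5}]$, two choices made in the simulations of Jadhav \& Ma (2018). Then $\lambda_k=(k\pi)^{-2}$, and $\|x\|_K^2=\int(dx/dt)^2$ for curves that vanish at both endpoints. Assumption \ref{fixed}(a) holds for any such curves with uniformly bounded derivatives.

Now let $X=\sum_kk^{-2}Z_k\rho_k$ with independent standard normal $Z_k$. The covariance of $X$ is nonsingular, and Corollary \ref{cor} applies. With a normal response the equations have $2[n^{1/5}]+1$ roots. With a binary response and the same curves they have
\[
\exp\{(1+o_p(1))\,n^{1/5}\log\log n\}
\]
roots. This is an asymptotic statement, and we have not estimated the constants for finite samples.

\section{Conclusion}

For a binary response, the number of roots of the conditional score grows with the sample size as soon as there are two error-prone coefficients. In the functional setting it grows so fast that listing the roots and then choosing one is not feasible in polynomial time. Ranking them by conditional likelihood also gives a wrong answer. All the roots that we construct have $\beta'\Omega\beta$ close to $8\log(n/p)$, which suggests reporting this quantity with any fitted slope.

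Our upper bound is limited to Gaussian curves and $p\ge\log n$. We have not determined the best constant in the base of the exponential, or the sizes of the basins of attraction.

\section{Appendix}
\subsection{Appendix A}

Throughout this part we condition on the curves and responses. The $\xi_i=a_i+z_i$ are then independent, with $z_i\sim N(0,I_p)$ and $|a_i|\le\|X_i\|_K$. We call this law $P$.

\begin{proposition}\label{regular}
If each class has more than $p$ members, then almost surely $N_n<\infty$ and the Jacobian of \eqref{score} is nonsingular at every root.
\end{proposition}

\begin{proof}
Consider the open set of samples in which neither class lies in a hyperplane and the two class means of the $\W_i$ differ. It has full measure, and on it no root has $\gamma=\mathbf 0$.

Suppose that at a root the derivative of \eqref{sym} with respect to $(\xi_1,\dots,\xi_n)$ has a left null vector $(k_0,k)\neq0$. Then, for every $i$,
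\[
r_ik+\dot F(v_i)\{k_0\epsilon_i+k'(\xi_i-\gamma/2)\}\gamma=\mathbf 0 .
\]
Hence $k$ is a nonzero multiple of $\gamma$, and we may take $k=\gamma$. The display becomes $1+e^{v_i}+v_i=-(k_0+\alpha)\epsilon_i$. So $v_i$ is constant on each class, which puts each class in a hyperplane, a contradiction.

By the parametric transversality theorem, all roots are nondegenerate for almost every sample. They form a compact set by (F3), and so are finite in number.
\end{proof}

From now on Assumptions \ref{rate} and \ref{fixed} hold. Define $h>0$ by $n\phi(h)/h=p$, so that $h^2\sim2\log(n/p)\asymp\log n$. Let $\chi(t)=\min(e^{0.7t},e^{0.1t})$.

\begin{proposition}\label{directions}
There is a set $\mathcal U$ with $\sigma(\mathcal U)\to1$ and, for each $u\in\mathcal U$, there are numbers $h_\pm=h+O(1)$ and $\pi_1,\dots,\pi_n\ge0$ with the following properties. Put $b=b(u)=h_++h_-$ and $t_i=b(u'\xi_i-h_{\epsilon_i})$. Then, for large $n$ and uniformly in $u\in\mathcal U$:
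\begin{itemize}
\item[(i)] $\sum_ie^{3|a_i|}E\chi(t_i)\le Cp$;
\item[(ii)] the $\pi_i$ sum to $p$ over each class, and $\max_i\pi_i\le n^{-0.7}$;
\item[(iii)] if $\pi_i>0$, then $|a_i|\le C$ and the density of $t_i$ lies between $c\pi_i$ and $C\pi_i$ on $[-9,9]$.
\end{itemize}
\end{proposition}

\begin{proof}
Under Assumption \ref{fixed}(a), let $\mathcal U$ be the whole sphere and put $\pi_i=\phi(h_{\epsilon_i}-u'a_i)/h$. Choose $h_\pm\in[h-m-1,h+m]$ so that both class sums equal $p$. This is possible because a class sum is at most $p$ at the right endpoint and at least $(n/m)\phi(h-1)/h\ge p$ at the left one. Then $\pi_i\le(p/n)e^{(2m+1)h}\le n^{-0.7}$. The density of $t_i$ is
\[
\frac hb\,\pi_i\exp\Big\{-\frac{h_{\epsilon_i}-u'a_i}{b}\,t-\frac{t^2}{2b^2}\Big\},
\]
and $(h_{\epsilon_i}-u'a_i)/b\to1/2$ uniformly. This gives (i) and (iii).

Under Assumption \ref{fixed}(b), take $h_\pm=h$. Then $t_i-2hu'a_i$ has density $(p/2n)\exp(-t/2-t^2/8h^2)$. Put
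\[
D(u)=\frac1n\sum_ie^{3|a_i|}\big(e^{2h|u'a_i|}-1\big).
\]
We have $e^x-1\le xe^x$ and $\int e^{su'a}d\sigma\le e^{s^2|a|^2/2p}$. By the Cauchy--Schwarz inequality,
\[
\int D\,d\sigma\le\frac{Ch}{\sqrt p}\cdot\frac1n\sum_i|a_i|\exp\{3|a_i|+4h^2|a_i|^2/p\}\to0 .
\]
Let $\mathcal U=\{u:D(u)\le(\int D\,d\sigma)^{1/2}\}$, so that $\sigma(\mathcal U)\to1$. Since $\chi(t+s)\le e^{|s|}\chi(t)$, (i) holds on $\mathcal U$. For $u\in\mathcal U$ and a large enough $C$, each class has at least $n/2m$ indices with $|a_i|\le C$ and $|u'a_i|\le1/h$. Spread the mass $p$ equally over these indices in each class. This gives (ii) and (iii).
\end{proof}

Let $\nu$ be the mixture of the uniform laws on $[-5,-4]$ and $[8,9]$ for which $\int tF(t)\,d\nu=0$. Define
\[
c_1=\int\dot F\,d\nu,\qquad c_2=-\frac12\int(F+t\dot F)\,d\nu,\qquad c_3=\int(\dot F-F/2)\,d\nu .
\]
All three are positive. For $c_2$ and $c_3$, write the integrand as $tF(t)G(t)$, where $G$ is $-\{1/t+1-F(t)\}/2$ and $-\tanh(t/2)/2t$ respectively. In both cases every value of $G$ on $[8,9]$ exceeds every value on $[-5,-4]$.

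For a constant $M\ge1$ and $u\in\mathcal U$, define the law $P_u$ as follows. The $\xi_i$ are independent. With probability $1-M\pi_i$, $\xi_i$ is drawn from $N(a_i,I_p)$. With probability $M\pi_i$ it is \emph{planted}: $t_i$ is drawn from $\nu$, and the projection of $\xi_i$ on $u^\perp$ is an independent standard normal vector.

\begin{proposition}\label{planted}
For every $\eta>0$ there are constants $M$ and $C$ such that, for large $n$ and all $u\in\mathcal U$, with $P_u$-probability at least $1-\eta$ there is a root with $|\gamma-bu|\le1$ and $\ell_c\ge-Cp$.
\end{proposition}

\begin{proof}
Until the last step, constants do not depend on $M$ or $\eta$. By (F1) we may subtract $\epsilon_i(h_+-h_-)u/2$ from $\xi_i$, after which $u'\xi_i=b/2+t_i/b$. For $x=(\alpha,y,w)\in\R^2\times u^\perp$ with $|x|\le1$, put
\[
\gamma=(b+2y/b)u+w,\qquad\kappa=1+2y/b^2 .
\]
Then $|\gamma-bu|\le1$ and
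\[
v_i=\kappa(t_i-y)+w'\xi_i-|w|^2/2-\epsilon_i\alpha .
\]
Let $\xi_i^\perp$ be the projection of $\xi_i$ on $u^\perp$. Equations \eqref{sym} are equivalent to $S(x)=0$, where
\[
S(x)=\sum_ir_i\big(-\epsilon_i,\ (t_i-y)/2,\ \xi_i^\perp-w/2\big).
\]
By Brouwer's theorem (Ortega \& Rheinboldt, 1970, Theorem 6.3.4), $S$ has a zero in a ball $|x|\le\delta$ if $x'S(x)>0$ on its boundary. We have $x'S(x)=\sum_i\psi_i(x)$, with
\[
\psi_i(x)=F(v_i)\{-\epsilon_i\alpha+y(t_i-y)/2+w'\xi_i-|w|^2/2\}.
\]

\emph{Planted points.} Each class has $Mp$ planted points on average. For a planted point, $w'\xi_i$ is $N(0,|w|^2)$ and independent of $t_i$. Expand $F(v_i)$ around $t_i$ and average over the two classes. The linear term vanishes because $\int tF\,d\nu=0$, and we obtain
\begin{equation}\label{mean}
E\sum_{\rm planted}\psi_i(x)=2Mp\{c_1\alpha^2+c_2y^2+c_3|w|^2+O(|x|^3+b^{-2})\},
\end{equation}
with an absolute constant in the remainder. Fix $\delta\in(0,1)$ so small that \eqref{mean} is at least $cMp$ on $|x|=\delta$ for large $n$.

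For a planted point, $|t_i|\le9$. Since $s\dot F(s)$ is bounded,
\[
|\psi_i(x)-\psi_i(\tilde x)|\le C\{|x-\tilde x|+|(w-\tilde w)'\xi_i|\},\qquad\psi_i(0)=0 .
\]
Let $k$ be the number of planted points, and let $Z$ be the matrix whose rows are their $\xi_i^\perp$. The sum of the squared increments of the $\psi_i$ is at most $C(k+\|Z\|^2)|x-\tilde x|^2$, and $E(k+\|Z\|^2)\le CMp$. Gaussian symmetrization and the Sudakov--Fernique inequality give
\begin{equation}\label{fluct}
E\sup_{|x|\le1}\Big|\sum_{\rm planted}\psi_i(x)-E\sum_{\rm planted}\psi_i(x)\Big|\le C\sqrt M\,p .
\end{equation}
Also, $\sum_{\rm planted}\log(1+e^{v_i})\le C(k+\sqrt k\|Z\|)$ for all $|x|\le1$, and this bound has mean at most $CMp$.

\emph{Other points.} These form a subset of a sample from $P$, so it suffices to bound nonnegative sums over a full sample from $P$. Put $j_i=|w'z_i|$. Since $\log(1+e^v)\le2F(v)(1+|v|)$ and $\kappa\to1$,
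\begin{align*}
|\psi_i|+\log(1+e^{v_i})&\le CF(\kappa t_i+j_i+|a_i|+3)\,(3+|t_i|+j_i+|a_i|)\\
&\le Ce^{3|a_i|}\chi(t_i)+C(j_i-|t_i|/10)_+^2 .
\end{align*}
For the second line, use $F(s)\le\min(1,e^s)$ when $j_i\le1+|a_i|+|t_i|/5$. Otherwise the first line is at most $Cj_i$, while $j_i-|t_i|/10\ge j_i/2\ge1/2$.

Condition on the $t_i$, and consider $\Xi(w)=\{\sum_i(|w'z_i|-|t_i|/10)_+^2\}^{1/2}$, which is convex in $w$. The unit ball of $u^\perp$ lies in the convex hull of at most $5^p$ vectors of length two. At each of them, $\Xi$ is a $2$-Lipschitz function of a standard normal vector, and $E\Xi^2\le C\sum_i\chi(t_i)$. Gaussian concentration gives $E\sup_{|w|\le1}\Xi(w)^2\le C\{\sum_i\chi(t_i)+p\}$. With Proposition \ref{directions}(i), we obtain
\begin{equation}\label{rest}
E\sup_{|x|\le1}\sum_{\rm not\ planted}\{|\psi_i(x)|+\log(1+e^{v_i})\}\le Cp .
\end{equation}

By \eqref{mean}--\eqref{rest} and Markov's inequality, with probability at least $1-\eta$,
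\[
\inf_{|x|=\delta}x'S(x)\ge cMp-C\sqrt M\,p/\eta\qquad\text{and}\qquad\inf_{|x|\le1}\ell_c\ge-CMp/\eta .
\]
The first bound is positive once $M$ is large enough.
\end{proof}

\begin{proposition}\label{second}
For fixed $M$, the densities $L_u=dP_u/dP$ satisfy $EL_u^2\le e^{CM^2p}$, and $\int_{\mathcal U}L_u\,d\sigma\to1$ in probability.
\end{proposition}

\begin{proof}
We have $L_u=\prod_i\{1+M\pi_i(f_i-1)\}$, where $f_i$ is the density of the planted law with respect to $N(a_i,I_p)$. Let $a_i^\perp$ be the projection of $a_i$ on $u^\perp$. By Proposition \ref{directions}(iii), if $\pi_i>0$ then
\[
\pi_if_i\le C1_{B_i}J_i,\qquad B_i=\{|t_i|\le9\},\qquad J_i=\exp(-z_i'a_i^\perp-|a_i^\perp|^2/2).
\]
Here $P(B_i)\le C\pi_i$, $EJ_i^4\le C$, and $J_i$ is independent of $B_i$.

Use tildes for a second direction $\tilde u\in\mathcal U$, and let $\varrho=|u'\tilde u|$. Nelson's (1973) hypercontractive inequality states that $Ef(G)\tilde f(\tilde G)\le\|f\|_{1+\varrho}\|\tilde f\|_{1+\varrho}$ for standard normal variables with correlation $\pm\varrho$. Hence $P(B_i\cap\tilde B_i)\le C(\pi_i\tilde\pi_i)^{1/(1+\varrho)}$. By H\"older's inequality,
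\begin{align*}
\pi_i\tilde\pi_iEf_i\tilde f_i&\le CP(B_i\cap\tilde B_i)^{1/2}\,(E1_{B_i}J_i^4)^{1/4}\,(E1_{\tilde B_i}\tilde J_i^4)^{1/4}\\
&\le C(\pi_i\tilde\pi_i)^{\frac12+\frac{1-\varrho}{4(1+\varrho)}} .
\end{align*}
Since $\sum_i(\pi_i\tilde\pi_i)^{1/2}\le2p$ and $\pi_i,\tilde\pi_i\le n^{-0.7}$,
\begin{align}
EL_uL_{\tilde u}&=\prod_i\{1+M^2\pi_i\tilde\pi_i(Ef_i\tilde f_i-1)\}\nonumber\\
&\le\exp\big\{CM^2p\,n^{-0.35(1-\varrho)/(1+\varrho)}\big\}.\label{overlap}
\end{align}
Taking $\tilde u=u$ proves the first claim.

The mean of $\int_{\mathcal U}L_u\,d\sigma$ tends to one. It remains to show that the integral of the bound \eqref{overlap} against $\sigma\otimes\sigma$ tends to one. Passing to a subsequence, we may assume that $p$ is constant or that $p\to\infty$. In the first case $\varrho<1$ almost surely, because $p\ge2$, and dominated convergence applies. In the second case we split the integral into three parts.
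\begin{itemize}
\item On $\varrho\le0.1$ the exponent is at most $CM^2pn^{-0.28}$, which tends to zero.
\item On $0.1<\varrho\le1-\delta$ the bound is $e^{o(p)}$, and the set has measure at most $2e^{-p/200}$.
\item On $\varrho>1-\delta$ the bound is $e^{CM^2p}$, and the set has measure at most $(C\delta)^{(p-1)/2}$.
\end{itemize}
For a small enough constant $\delta$, the last two parts tend to zero.
\end{proof}

\subsection{Appendix B}

Assumptions \ref{rate} and \ref{gauss} hold here, and the letters $b,h,u,z_i,\delta$ receive new meanings. Since $p\ge\log n$, any factor $n^C$ can be absorbed into $C^p$.

\emph{Standardization.} By (F1) we may assume $E\W_i=\mathbf 0$. The covariance $\Sigma$ of $\Omega^{-1/2}\W_i$ satisfies $I\preceq\Sigma\preceq(1+m)I$. Put $Q=\Sigma^{-1}$ and $z_i=\Sigma^{-1/2}\xi_i$, so that the $\epsilon_iz_i$ are independent standard normal vectors.

Choose a unit vector $e$ whose span contains the covariance of $\epsilon_iz_i$ with $\int\tilde\beta X_i$. Let $\Pi$ be the projection on $e^\perp$. Given all the $\epsilon_i$ and $e'z_i$, the vectors $\Pi z_i$ are independent and standard normal in $e^\perp$.

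Put $\ell_0=2\sqrt{\log n}$. Let $\mathcal E$ be the event that $\max_i|e'z_i|\le\ell_0$, that $\max_i|z_i|\le3\sqrt p$, and that no slab of width $1/2$ contains more than $n/4$ of the points $\epsilon_iz_i$. Such a slab has Gaussian measure below $1/5$, and slabs have VC dimension $O(p)$. Hence $P(\mathcal E)\to1$. From now on we condition on the $\epsilon_i$ and $e'z_i$, with $\max_i|e'z_i|\le\ell_0$.

\emph{Perturbation.} Replace every $z_i$ by $z_i+\delta$, where $\delta\sim N(0,n^{-2}I_p)$ is independent of the data. This subtracts $\epsilon_i\Sigma^{1/2}\delta$ from the $i$th standardized measurement error. It therefore changes the unconditional law of the data by at most $\sqrt n\,E|\Sigma^{1/2}\delta|\to0$ in total variation. Moreover $P(|\delta|\le1)\to1$.

For a root of the perturbed equations with $\gamma\neq\mathbf 0$, write $\Sigma^{1/2}\gamma=bu$ with $b>0$ and $|u|=1$. Put $h=b\,u'Qu/2-u'\delta$ and $R=\sum_ir_i$. Then $v_i=b(u'z_i-h)-\epsilon_i\alpha$, and \eqref{sym} implies
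\begin{gather}
\sum_i\epsilon_ir_i=0,\qquad\sum_ir_i(u'z_i-h)=0,\label{two}\\
\delta=\Phi:=\frac b2Qu-\frac1R\sum_ir_iz_i .\label{Phi}
\end{gather}
Equations \eqref{two} say that $(\alpha,b)$ minimizes the convex function $\sum_i\log(1+e^{v_i})$. On $\mathcal E$ its Hessian is nonsingular, as shown below. So $(\alpha,b)$, and with it $\Phi$, is a smooth function of $(u,h)$ on the open set where the minimum exists. This function does not involve $\delta$. Distinct roots give distinct solutions $(u,h)$ of \eqref{Phi}.

Write $u=e\cos\omega+q\sin\omega$, where $q$ is a unit vector in $e^\perp$ and $0<\omega<\pi$. Almost surely no root has $u=\pm e$, because $\Phi$ maps this one-dimensional set to a null set. We regard $\Phi$ as a function of $(q,\omega,h)$, with the product metric. Put
\begin{gather*}
g_i=q'z_i,\qquad\bar b=b\sin\omega,\qquad d_i=\dot F(v_i),\\
\mu=\sum_ir_ig_i,\qquad\tau=|r|/R\in[n^{-1/2},1].
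\end{gather*}
For each $q$, the vector $g$ is standard normal. The quantities $\alpha,b,r,d,\mu,\tau$ are functions of $(g,\omega,h)$ alone.

On $\mathcal E\cap\{|\delta|\le1\}$, facts (F2) and (F3) and the definition of $h$ show that every root satisfies
\begin{equation}\label{A}
\begin{gathered}
0<b\le C\sqrt p,\qquad b\le C(h+1),\qquad|h|\le C\sqrt p,\\
|\alpha|\le Cp,\qquad|r|\ge\tfrac12,\qquad\max_i|g_i|\le3\sqrt p .
\end{gathered}
\end{equation}
In particular $h\ge c(\beta'\Omega\beta)^{1/2}-1$, because $\beta'\Omega\beta\le b^2$. Let $\mathcal A$ be the condition on $(g,\omega,h)$ that \eqref{two} has a nondegenerate solution and that \eqref{A} holds.

Finally, let $\tilde z_1,\dots,\tilde z_n$ be standard normal vectors in $e^\perp$, independent of each other and of $g$, and define
\[
V=\frac{\big\|\bar b\sum_id_i\tilde z_i\tilde z_i'-\mu\Pi\big\|_*}{p^{3/2}\,|r|}.
\]

\begin{proposition}\label{area}
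For an interval $\mathcal I$, let $N(\mathcal I)$ be the number of solutions of \eqref{Phi} that satisfy $\mathcal A$ and have $h\in\mathcal I$. Then
\[
E\{N(\mathcal I)1_{\mathcal E}\}\le C^p\sup_{\omega,\ h\in\mathcal I}E\{(2+V)^p1_{\mathcal A}\}.
\]
\end{proposition}

\begin{proof}
Let $\varphi$ be the density of $\delta$. The area formula gives
\begin{equation}\label{KR}
E\{N(\mathcal I)1_{\mathcal E}\}=\iiint_{h\in\mathcal I}E\{|\det D\Phi|\,\varphi(\Phi)1_{\mathcal A}1_{\mathcal E}\}\,dq\,d\omega\,dh ,
\end{equation}
where $dq$ is surface measure. On $e^\perp$ define
\[
H=\frac{\bar b}2\Pi Q\Pi-\frac\mu R\Pi,\qquad\Lambda=(H^2+p\tau^2\Pi)^{1/2},\qquad y_0=\frac{b\cos\omega}2\,\Pi Qe .
\]
These do not depend on $q$ once $g$ is fixed.

\emph{Step 1: a crude bound on $D\Phi$.} On $\mathcal A\cap\mathcal E$ we have $|v_i|\le Cp$, so $d_i\ge e^{-Cp}$. The Hessian for \eqref{two} is $\sum_id_ix_ix_i'$, with $x_i=(-\epsilon_i,u'z_i-h)'$. By the slab condition, the centered sum of squares of the $u'z_i$ over the larger class is at least $n/64$. So the smallest eigenvalue of $\sum_ix_ix_i'$ is at least $n^{-C}$, and that of the Hessian is at least $e^{-Cp}$. Implicit differentiation and $R\ge1/2$ give $\|D\Phi\|\le e^{Cp}$.

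\emph{Step 2: the determinant.} Let $Z$ be the matrix with rows $z_i'$, let $Z^\perp$ have as rows their projections on $\{e,q\}^\perp$, and put $\hat r=r/|r|$. Realize the $\tilde z_i'$ as the rows of
\[
\tilde Z=(I-\hat r\hat r')Z^\perp+\hat ry'+\tilde gq',
\]
where $y\in\{e,q\}^\perp$ and $\tilde g\in\R^n$ are new standard normal vectors. Given $g$, these rows have the required law and are independent of $r'Z^\perp$, and hence of $\Phi$. The matrix $Z-\tilde Z$ has rank at most three.

Consider tangent vectors $(\dot q,0,0)$ along which $\alpha$, $b$ and $R$ have zero derivative. They form a subspace of codimension at most five, on which
\[
D\Phi\,\dot q=\bar b\Big(\frac Q2-\frac1R\sum_id_iz_iz_i'\Big)\dot q .
\]
Replacing $Q$ by $\Pi Q\Pi$ and $z_i$ by $\tilde z_i$ changes this matrix by one of rank at most eight. So, on a subspace of codimension at most $13$, $D\Phi$ agrees with $H-A$, where $A=R^{-1}(\bar b\sum_id_i\tilde z_i\tilde z_i'-\mu\Pi)$.

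Extend $\Lambda$ by $\Lambda e=e$, and note that $\|\Lambda^{-1}\|\le\sqrt n$. Use Step 1 for the remaining directions. If $s_j$ are the singular values of $\Lambda^{-1}(H-A)$, then $\sum_js_j\le p+\|A\|_*/(\sqrt p\,\tau)=p(1+V)$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{det}
|\det D\Phi|\le e^{Cp}\det\Lambda\prod_j(1+s_j)\le e^{Cp}\det\Lambda\,(2+V)^p .
\end{equation}

\emph{Step 3: the density.} Given $g$, the vector $\Pi\Phi$ equals $Hq+y_0$ plus a centered normal vector with covariance $\tau^2I$ on $\{e,q\}^\perp$. Since $n^{-2}\le\tau^2$,
\begin{equation}\label{dens}
E\{\varphi(\Phi)\mid g\}\le n^2\tau^{-(p-2)}\exp\{-|Hq+y_0|^2/4\tau^2\}.
\end{equation}

\emph{Step 4: integration over $q$.} Put $\theta=\tau/(1+\|H\|)$, which lies in $[n^{-C},1]$ on $\mathcal A$. For $1\le s\le1+\theta$ we have $|sHq+y_0|^2\le2|Hq+y_0|^2+2\tau^2$. Thickening the sphere to this shell gives
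\begin{align}
\int e^{-|Hq+y_0|^2/4\tau^2}dq&\le\frac{C^p}{\theta}\int_{e^\perp}e^{-|Hx+y_0|^2/8\tau^2-p|x|^2/8}\,dx\nonumber\\
&\le\frac{C^p\tau^{p-1}}{\det\Lambda}.\label{sphere}
\end{align}

Insert \eqref{det} into \eqref{KR} and then drop $1_{\mathcal E}$. Given $g$, the variables $V$ and $\Phi$ are independent, so \eqref{dens} applies. The law of $(g,V)$ does not depend on $q$, so we may integrate over $q$ with $g$ fixed and use \eqref{sphere}. The factors $\det\Lambda$ cancel, and the remaining power of $\tau$ is at most one. Finally, $(\omega,h)$ ranges over a set of area at most $C\sqrt p$.
\end{proof}

\begin{proposition}\label{moment}
Uniformly in $\omega$ and $h$, $E(V^p1_{\mathcal A})\le(C\log n)^{p/2}$. If $h\ge4\ell_0$, then $E(V^p1_{\mathcal A})\le C^p$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The variable $\Theta=\{\sum_i(|g_i|-\ell_0)_+^2\}^{1/2}$ is a $1$-Lipschitz function of $g$ with bounded mean. Hence $\|\Theta\|_p\le C\sqrt p$. For any set $J$ of indices,
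\begin{equation}\label{Theta}
\sum_{i\in J}r_i|g_i|\le\ell_0\sum_{i\in J}r_i+|r|\,\Theta .
\end{equation}

\emph{The case $h\ge4\ell_0$.} By \eqref{two} and \eqref{Theta}, $hR=\sum_ir_iu'z_i\le2\ell_0R+|r|\Theta$. So $hR\le2|r|\Theta$, and on $\mathcal A$ we get $|\mu|+bR\le C|r|\Theta$. Now
\[
V\le\frac{p|\mu|+b\sum_ir_i|\tilde z_i|^2}{p^{3/2}|r|},
\]
and $|\tilde z_i|^2$ has $L^p$ norm at most $Cp$. Thus $\|V1_{\mathcal A}\|_p\le C\|\Theta\|_p/\sqrt p\le C$.

\emph{The case $h<4\ell_0$.} On $\mathcal A$ we have $b\le\ell:=C\sqrt{\log n}$, where we may take $\ell\ge\ell_0$. Put $T=\sum_i(\bar bd_i-r_ig_i)$. Then
\begin{equation}\label{split}
V\le\frac{|T|}{\sqrt p\,|r|}+\frac{\ell\,\|\sum_id_i(\tilde z_i\tilde z_i'-\Pi)\|_F}{p\,|r|}.
\end{equation}

For the second term, condition on $g$. By Jensen's inequality, replacing $\Pi$ by an independent copy of $\tilde z_i\tilde z_i'$ can only increase the $L^p$ norm. After a rotation of each pair by $45$ degrees, that norm is at most twice the $L^p$ norm of $\|\sum_id_ix_iy_i'\|_F$, with $x_i,y_i$ independent standard normal vectors. Given the $x_i$, this matrix has the law of $B^{1/2}G$, where $B=\sum_id_i^2x_ix_i'$ and $G$ is a square standard Gaussian matrix. Also $\|B^{1/2}G\|_F\le(\mathrm{tr}\,B)^{1/2}\|G\|$, which has $L^p$ norm at most $Cp|d|\le Cp|r|$. So the second term in \eqref{split} has $L^p$ norm at most $C\ell$.

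For the first term, begin with deterministic $\alpha$ and $b\in[0,\ell]$. Then $r_i=F(\bar bg_i+m_i)$ with constants $m_i$. Fix $x\ge1$ and $s>0$, and put
\[
\lambda=\frac{\sqrt x}{\ell s},\qquad\theta=\frac s{2\sqrt x},\qquad k_i=\min(r_i,\theta).
\]
The derivative $\dot k_i$ of $k_i$ in $g_i$ satisfies $0\le\lambda\dot k_i\le\lambda\ell k_i\le1/2$. The maps $g_i\mapsto g_i\pm\lambda k_i$ are therefore increasing bijections, and a change of variables gives
\[
E\{(1\pm\lambda\dot k_i)\exp(\mp\lambda g_ik_i-\lambda^2k_i^2/2)\}=1 .
\]
Let $T_0=\sum_i(\dot k_i-g_ik_i)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
E\exp\{\pm\lambda T_0-\lambda^2(\ell^2+\tfrac12)|k|^2\}\le1 .
\]
On $\{|r|\le s\}$ the quadratic term is at most $2x$. Hence
\[
P(|T_0|>3\ell s\sqrt x,\ |r|\le s)\le2e^{-x}.
\]
On $\{|r|\le s\}$ we also have $\sum_{r_i\ge\theta}r_i\le s^2/\theta=2s\sqrt x$, so \eqref{Theta} gives
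\[
|T-T_0|\le\sum_{r_i\ge\theta}r_i(\ell+|g_i|)\le4\ell s\sqrt x+|r|\Theta .
\]
A union bound over dyadic $s$ between $1/4$ and $2\sqrt n$ yields
\[
P\{|r|\ge1/4,\ |T|>|r|(14\ell\sqrt x+\Theta)\}\le Ce^{-x}\log n .
\]

On $\mathcal A$, both $T$ and $r$ are $n^C$-Lipschitz functions of $(\alpha,b)\in[-Cp,Cp]\times[0,\ell]$, and $|r|\ge1/2$ at the solution of \eqref{two}. A further union bound over a grid of $n^C$ points shows that, at this solution,
\[
P\{\mathcal A,\ |T|>C|r|(\ell\sqrt x+\Theta)\}\le n^Ce^{-x}.
\]
Since $\log n\le p$, the variable $1_{\mathcal A}|T|/|r|$ has $L^p$ norm at most $C\ell\sqrt p$. By \eqref{split}, $\|V1_{\mathcal A}\|_p\le C\ell\le C\sqrt{\log n}$.
\end{proof}

\section*{References}
\small
\begin{description}
\item Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. {\it Proc. 49th FOCS}, 793--802.
\item Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
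\item B\"or\"oczky, K. J., Lugosi, G. and Reitzner, M. (2018). Facets of high-dimensional Gaussian polytopes. arXiv:1808.01431.
\item Chen, J. (2009). {\it Multiple Roots in Logistic Regression with Errors-in-Covariates}. Ph.D. thesis, Emory University.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. 58th FOCS}, 73--84.
\item Golub, G. H. and Van Loan, C. F. (1980). An analysis of the total least squares problem. {\it SIAM J. Numer. Anal.} {\bf 17}, 883--893.
\item Hanfelt, J. J. and Liang, K.-Y. (1997). Approximate likelihoods for generalized linear errors-in-variables models. {\it J. Roy. Statist. Soc. B} {\bf 59}, 627--637.
\item Huang, Y. (2014). Corrected score with sizable covariate measurement error: pathology and remedy. {\it Statist. Sinica} {\bf 24}, 357--374.
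\item Jadhav, S. and Ma, S. (2018). Functional measurement error in functional regression. arXiv:1809.06464.
\item Krzakala, F. and Zdeborov\'a, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. {\it Phys. Rev. Lett.} {\bf 102}, 238701.
\item Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. {\it Ann. Statist.} {\bf 46}, 2747--2774.
\item Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.} {\bf 12}, 211--227.
\item Ortega, J. M. and Rheinboldt, W. C. (1970). {\it Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press.
\item Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. {\it Ann. Statist.} {\bf 13}, 775--784.
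\item Small, C. G., Wang, J. and Yang, Z. (2000). Eliminating multiple root problems in estimation. {\it Statist. Sci.} {\bf 15}, 313--341.
\item Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. {\it Biometrika} {\bf 74}, 703--716.
\end{description}

\end{document}
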